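\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE JOINT NORMALITY OF U-STATISTICS\\[2pt]
FOR TESTING BANDEDNESS OF COVARIANCE MATRICES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The adaptive bandedness tests of Wang, Xu and Zheng rest on the theorem that U-statistics of different orders are asymptotically independent and normal, whatever the relation between the dimension $p$ and the sample size $n$. We give a short, self-contained proof. Each leading summand of these statistics is essentially the centered square of a linear sum. The linear sums are uncorrelated and jointly asymptotically normal, so the summands are asymptotically independent, and this reduces the theorem to the classical central limit theorem. We also make explicit a premise of the original work, that the statistic of order $a$ has variance of order $n^{-a}p^2$. This premise is automatic for even $a$, and for all $a$ when the eigenvalues of the covariance matrix are bounded away from zero. A Gaussian example shows that the theorem is false without it.

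\medskip
\noindent{\it Key words and phrases:} asymptotic independence, banded covariance matrix, degenerate U-statistics, strong mixing.
\end{quotation}

\section{Introduction}

Many procedures in high-dimensional statistics presuppose a structure for the covariance matrix, and a large literature is devoted to testing such structures. For identity and sphericity, see \citet{LW} and \citet{CZZ}. For bandedness, which motivates the estimator of \citet{BL}, \citet{QC} gave a sum-of-squares test aimed at dense alternatives, and \citet{CJ} gave a maximum-type test aimed at sparse ones.

To cover a range of sparsity levels, \citet{HXWP} tested diagonality with a family of U-statistics $\U(a)$, $a=1,2,\dots$. Later, \citet{WXZ} extended the construction to a general bandwidth. Their main result, Theorem~1, says that under the null hypothesis the standardized statistics converge jointly to independent standard normal variables. This is what allows their $p$-values to be combined.

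Several approaches to results of this kind are available. \citet{HXWP} verified the conditions of a martingale central limit theorem by estimating sums of mixed moments of up to eight coordinates, and \citet{WXZ} extended that analysis to the banded case. \citet{ZWS} used a martingale argument for general kernels and even orders, under summability assumptions on cumulants that must be checked in each application. One could also start from the general theorems on degenerate U-statistics of \citet{Hall}, \citet{dJ} and \citet{DP}. These call for fourth-moment estimates for the statistic or its kernel. Here that means eighth moments of the coordinates, which is all that is assumed, so no integrability is left for a mixing inequality. Recently, \citet{SZ} treated multilinear statistics of growing order under sub-Gaussian tails.

In this paper, we prove the asymptotic independence of the \emph{summands} first, and deduce everything else from it. Specifically, we do the following.
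\begin{itemize}
\item[(i)] We show that degenerate U-statistics with asymptotically independent summands have the same limit as sums of independent variables. This requires only uniform integrability of the squared summands, and no rate of convergence.
\item[(ii)] We derive Theorem~1 of \citet{WXZ} by writing each leading summand as a centered square plus a negligible term. The proof has no martingales, no contractions and no case analysis of pairs of coordinates. Their studentized Theorem~2 follows in a few lines.
\item[(iii)] We determine when the variance of $\U(a)$ has the order $n^{-a}p^2$ used in that paper, and show that this requirement cannot be omitted.
\end{itemize}

The ingredients are classical. Counting indices in the moments of a degenerate U-statistic is standard \citep[e.g.,][]{dJ}. So is the reduction to bounded kernels by truncation and Hoeffding projection \citep[e.g.,][Chapter~11]{Janson}. We are not aware of an earlier use of the comparison in (i) for these statistics.

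Section~\ref{sec2} states the results and the two lemmas behind them, and Section~\ref{sec3} discusses their scope. All proofs are in the Supplementary Material at the end of the paper. The complete proof of the main theorem consists of Sections~\ref{S1}--\ref{S3}.

\section{Results and Method of Proof}\label{sec2}

Let $\bx_i=(x_{i,1},\dots,x_{i,p})^{\rm T}$, $i\ge1$, be independent copies of $\bx=(x_1,\dots,x_p)^{\rm T}$, of which the first $n$ are observed. Write $\mu_j=\E x_j$, and let $\bSig=(\sigma_{jj'})$ be the covariance matrix. For a given integer $k\ge0$, the null hypothesis is
\[
H_{k,0}:\quad \sigma_{jj'}=0\ \text{ whenever } |j-j'|>k .
\]
Limits are taken along an arbitrary sequence of pairs $(n,p)$ with $n,p\to\infty$, and the law of $\bx$ may change along the sequence. We write $[n]=\{1,\dots,n\}$ and $\|X\|_q=(\E|X|^q)^{1/q}$. Constants $C$ do not depend on $n$ or $p$, and $u=\Theta(v)$ means that $u/v$ is eventually bounded away from zero and infinity.

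\subsection{The family of U-statistics}

Let $P^n_r=n!/(n-r)!$, and let $\sum^*$ denote summation over distinct indices in $[n]$. The statistic of order $a$ is
\begin{equation}\label{U}
\U(a)=\frac1{P^n_{2a}}\sum_{|j-j'|>k}\ \sideset{}{^*}\sum_{i_1,\dots,i_{2a}}\ \prod_{l=1}^a x_{i_{2l-1},j}\,(x_{i_{2l-1},j'}-x_{i_{2l},j'}).
\end{equation}
Averaging over the interchanges $i_{2l-1}\leftrightarrow i_{2l}$ turns the $l$th factor into
$\frac12(x_{i_{2l-1},j}-x_{i_{2l},j})(x_{i_{2l-1},j'}-x_{i_{2l},j'})$.
Thus $\U(a)$ is location invariant, and \emph{from now on we take $\mu_j=0$}. Put
\[
\sigma^2(a)=\var\{\U(a)\},\qquad
\Pi_{j_1,j_2,j_3,j_4}=\E(x_{j_1}x_{j_2}x_{j_3}x_{j_4}),\qquad
\tau_a=\frac1p\sum_{j,j'=1}^p\sigma_{jj'}^a .
\]

\subsection{Limiting distribution under the null hypothesis}

For two $\sigma$-fields, let $\alpha(\mathcal F,\mathcal G)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F,\,B\in\mathcal G\}$. For a sequence $\mathbf y=(y_j)$, let $\alpha_{\mathbf y}(s)$ be the supremum over $t$ of this coefficient for the $\sigma$-fields generated by $(y_j)_{j\le t}$ and $(y_j)_{j\ge t+s}$. The following two conditions are those of \citet{WXZ}.

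\begin{description}
\item[\it Condition 1.] $\limsup\max_j\E x_j^8<\infty$ and $\liminf\min_j\sigma_{jj}>0$.
\item[\it Condition 2.] There are constants $M>0$ and $\delta\in(0,1)$ with $\alpha_{\bx}(s)\le M\delta^s$ for all $s\ge1$.
\end{description}

\begin{thm}\label{T1}
Assume Conditions 1, 2 and $H_{k,0}$. For every positive integer $a$,
\begin{equation}\label{var}
\sigma^2(a)=\frac{a!}{P^n_a}\sum_{\substack{|j_1-j_2|>k\\|j_3-j_4|>k}}(\Pi_{j_1,j_2,j_3,j_4})^a+O(n^{-a-1}p^2)
=\frac{a!\,p^2}{P^n_a}\{2\tau_a^2+o(1)\}.
\end{equation}
For distinct positive integers $a_1,\dots,a_m$ with $\sigma^2(a_t)=\Theta(n^{-a_t}p^2)$, $t=1,\dots,m$,
\begin{equation}\label{clt}
\Big(\frac{\U(a_1)}{\sigma(a_1)},\dots,\frac{\U(a_m)}{\sigma(a_m)}\Big)^{\rm T}\xrightarrow{D}\mathcal N(\mathbf 0,\mathbf I_m).
\end{equation}
\end{thm}

This is Theorem~1 of \citet{WXZ}, with a sharper remainder in (\ref{var}) and with two tacit premises written out. The first is that the orders are distinct. The second is the order of the variance, which that paper treats as a consequence of the conditions (see Section~2.6 of the arXiv version). Without it, their remainder $o(n^{-a}p^2)$ need not be negligible. The next result shows that the second premise can fail only through cancellation at odd orders, and that the statement as printed is false when it is omitted.

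\begin{pro}\label{P1}
\begin{itemize}
\item[(i)] Under Conditions 1, 2 and $H_{k,0}$, we have $\sigma^2(a)=\Theta(n^{-a}p^2)$ if and only if $\liminf\tau_a>0$. This holds for every even $a$. It holds for every $a$ if all $\sigma_{jj'}\ge0$, or if the eigenvalues of $\bSig$ are bounded away from zero.
\item[(ii)] There is a Gaussian population satisfying Conditions 1, 2 and $H_{3,0}$ for which $\U(3)/\sigma(3)$ has a non-normal limit.
\end{itemize}
\end{pro}

In particular, nothing extra is needed when $k=0$, so Theorem~\ref{T1} contains the mixing case of Theorem~2.1 of \citet{HXWP}. A related restriction on cancellation at odd orders appears, for mean testing, in Assumption~3 of \citet{SZ}.

For practical use the variance must be estimated. Let $\bar x_j$ be the $j$th sample mean, and let $Q$ be the set of quadruples with $|j_1-j_2|>k$, $|j_3-j_4|>k$, $|j_1-j_3|\le k$ and $|j_2-j_4|\le k$. The estimator of \citet{WXZ} is
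\[
\hat\sigma^2(a)=\frac{2\,a!}{P^n_a}\sum_{\mathbf j\in Q}V_{\mathbf j},\qquad
V_{\mathbf j}=\frac1{P^n_a}\ \sideset{}{^*}\sum_{i_1,\dots,i_a}\ \prod_{l=1}^a\prod_{r=1}^4(x_{i_l,j_r}-\bar x_{j_r}).
\]
They assume bounded moments of order $8a$. The following weaker condition is enough.
\begin{description}
\item[\it Condition 3.] $\limsup\max_j\E x_j^{4a}<\infty$.
\end{description}

\begin{thm}\label{T2}
Under the hypotheses for (\ref{clt}), suppose that $a_1,\dots,a_m$ also satisfy Condition 3. Then $\hat\sigma^2(a_t)/\sigma^2(a_t)\xrightarrow{P}1$ for each $t$, and (\ref{clt}) holds with $\hat\sigma$ in place of $\sigma$.
\end{thm}

\begin{rem}\label{R1}
The bandwidth is fixed above. The limit (\ref{clt}) and the first equality in (\ref{var}) remain valid, under the same hypotheses, when $k$ varies arbitrarily with $(n,p)$. Section~\ref{S6} gives the modification.
\end{rem}

\subsection{Comparison with independent summands}

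Let $\mathcal I$ be a finite set of positive integers. For each $a\in\mathcal I$, take a symmetric kernel of $a$ arguments, which may depend on $(n,p)$. For $I\subset\mathbb N$ with $|I|=a$, let $h_I$ be its value at $(\bx_i)_{i\in I}$, and set
\[
W_a(h)=\binom na^{-1/2}\sum_{I\subset[n],\,|I|=a}h_I .
\]
Let $\E_i$ denote integration over $\bx_i$ alone. Convergence in distribution of a family means joint convergence of each fixed finite subfamily.

\begin{lem}\label{L1}
Suppose that
\begin{itemize}
\item[(a)] $\E_ih_I=0$ for every $i\in I$;
\item[(b)] for each $I$, the variables $h_I^2$ are uniformly integrable as $n,p\to\infty$;
\item[(c)] $(h_I)\xrightarrow{D}(\xi_I)$, where the $\xi_I$ are independent.
\end{itemize}
Then the $W_a(h)$, $a\in\mathcal I$, converge jointly in distribution to independent centered normal variables with variances $\E\xi_{[a]}^2$.
\end{lem}

To verify (b) and (c), we need only two well-known facts about linear sums of a mixing sequence. We include their proofs for completeness.

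\begin{lem}\label{L2}
Let $y_1,\dots,y_p$ be centered variables, whose law may vary along the sequence, with $\|y_j\|_8\le C$ and $\alpha_{\mathbf y}(s)\le C\delta^s$.
\begin{itemize}
\item[(i)] Uniformly over $B\subset[p]$, we have $\|\sum_{j\in B}y_j\|_6=O(|B|^{1/2})$.
\item[(ii)] If $\var(p^{-1/2}\sum_jy_j)\to v\ge0$, then $p^{-1/2}\sum_jy_j\xrightarrow{D}\mathcal N(0,v)$.
\end{itemize}
\end{lem}

\section{Discussion}\label{sec3}

The proof separates the roles of the dimension and the sample size. Letting $p\to\infty$ makes any fixed finite collection of summands independent. Letting $n\to\infty$ makes a sum of independent summands normal. The two limits do not interfere, because after truncation each moment of the statistic is a combination of finitely many mixed moments of the summands, with coefficients bounded in $n$. Different orders are asymptotically independent because they involve disjoint collections of summands.

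The argument gives no rate of convergence, and we have not considered local alternatives or maximum-type statistics. When $\tau_a\to0$ for an odd $a$, normality can fail by Proposition~\ref{P1}. We do not claim that it always fails, and we leave the description of the possible limits open.

\bigskip
\noindent{\large\bf Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\medskip
We quote two standard properties of mixing coefficients. The first is the inequality of \citet{Dav}; see also \citet[Section~1.2.2]{Douk}. If $X$ is $\mathcal F$-measurable, $Y$ is $\mathcal G$-measurable, and $u,v\in(1,\infty]$ satisfy $1/u+1/v<1$, then, with an absolute constant $C$,
\begin{equation}\label{dav}
|\cov(X,Y)|\le C\,\alpha(\mathcal F,\mathcal G)^{1-1/u-1/v}\|X\|_u\|Y\|_v .\tag{M1}
\end{equation}
The second is Theorem~5.1 of \citet{Brad}. If the $\sigma$-fields $\mathcal F_i\vee\mathcal G_i$ are independent, then
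\begin{equation}\label{sub}
\alpha\Big(\bigvee_i\mathcal F_i,\bigvee_i\mathcal G_i\Big)\le\sum_i\alpha(\mathcal F_i,\mathcal G_i).\tag{M2}
\end{equation}

\section{Proof of Theorem \ref{T1}}\label{S1}

For sets $I,J\subset\mathbb N$ of size $a$, define
\[
x_{I,j}=\prod_{i\in I}x_{i,j},\qquad
T_I=\frac1{\sqrt p}\sum_{j=1}^px_{I,j},\qquad
h_{I,J}=\frac1p\sum_{|j-j'|>k}x_{I,j}x_{J,j'},\qquad h_I=h_{I,I}.
\]
By independence, $\E x_{I,j}=0$ and $\|x_{I,j}\|_8=\|x_j\|_8^a=O(1)$. For fixed $N$, the sequence of columns $(x_{1,j},\dots,x_{N,j})$, $j\in[p]$, has mixing coefficients at most $NM\delta^s$, by (\ref{sub}). Hence Lemma~\ref{L2} applies to every fixed finite linear combination of the sequences $(x_{I,j})_{j\in[p]}$, with sets $I$ of any sizes.

In particular, $\tau_a=\E T_{[a]}^2$ is bounded. It suffices to prove the theorem along a further subsequence of any given subsequence. We may therefore assume that $\tau_a\to\theta_a\ge0$ for each order considered.

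\medskip
\noindent{\it Step 1: the $h_I$ are asymptotically independent.}
Adding and subtracting the band gives
\[
h_{I,J}=T_IT_J-\frac1p\sum_{j=1}^pw_j,\qquad w_j=x_{I,j}\sum_{j':\,|j'-j|\le k}x_{J,j'} .
\]
Here $\|w_j\|_4=O(1)$, and $\|T_I\|_6=O(1)$ by Lemma~\ref{L2}(i). Therefore
\begin{equation}\label{L3}
\|h_{I,J}\|_3=O(1).
\end{equation}
Now take $J=I$. The average $p^{-1}\sum_jw_j$ has mean $\tau_a$ by $H_{k,0}$. Its variance is $O(1/p)$, since (\ref{dav}) gives $|\cov(w_j,w_{j+s})|\le C\delta^{(s-2k)/2}$ for $s>2k$. Thus
\[
h_I=T_I^2-\tau_a+o_P(1).
\]
If $I\ne I'$, of equal size or not, then $\E T_IT_{I'}=0$, because an index lying in just one of the two sets contributes an independent centered factor. By Lemma~\ref{L2}(ii) and the Cram\'er--Wold device, $(T_I)\xrightarrow{D}(\theta_{|I|}^{1/2}Z_I)$ with independent standard normal $Z_I$. Consequently,
\begin{equation}\label{ind}
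(h_I)\xrightarrow{D}\big(\theta_{|I|}(Z_I^2-1)\big),
\qquad\text{and by (\ref{L3}),}\qquad \E h_{[a]}^2\to2\theta_a^2 .
\end{equation}

\medskip
\noindent{\it Step 2: the leading term.}
For $a\le|K|\le2a$, let $\bar h_K$ be the average of $h_{I,J}$ over the pairs of sets of size $a$ with $I\cup J=K$. Multiplying out the product in (\ref{U}) gives
\begin{equation}\label{dec}
\U(a)=p\sum_{c=0}^a(-1)^c\binom ac\binom n{a+c}^{-1}\sum_{K\subset[n],\,|K|=a+c}\bar h_K .
\end{equation}
For $i\in I\cup J$ we have $\E_ih_{I,J}=0$. Indeed, integrating over $\bx_i$ produces in each term the factor $\sigma_{jj'}=0$ if $i\in I\cap J$, and a zero mean otherwise. So the $\bar h_K$ are centered and mutually orthogonal. They are bounded in $L^2$ by (\ref{L3}), and $\bar h_K=h_K$ when $|K|=a$. It follows that
\begin{equation}\label{lead}
\binom na^{1/2}\frac{\U(a)}p=W_a(h)+R_a,\qquad \E\{W_a(h)R_a\}=0,\qquad \E R_a^2=O(1/n).
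\end{equation}

\medskip
\noindent{\it Step 3: conclusion.}
By (\ref{lead}) and orthogonality, $\binom nap^{-2}\sigma^2(a)=\E h_{[a]}^2+O(1/n)$. By independence of the observations, $p^2\E h_{[a]}^2$ is exactly the sum in (\ref{var}). Together with (\ref{ind}), this proves (\ref{var}).

Hypotheses (a), (b) and (c) of Lemma~\ref{L1} hold by Step 2, (\ref{L3}) and (\ref{ind}), respectively. Hence the left sides of (\ref{lead}), for $a=a_1,\dots,a_m$, converge jointly to independent $\mathcal N(0,2\theta_a^2)$ variables. Their variances converge to $2\theta_a^2$, which is positive when $\sigma^2(a)=\Theta(n^{-a}p^2)$. Standardizing gives (\ref{clt}). \qed

\section{Proof of Lemma \ref{L1}}\label{S2}

The variable $\xi_I$ is centered and square integrable by (a)--(c), and its law depends only on $|I|$.

\medskip
\noindent{\it Step 1: uniformly bounded kernels.}
Fix $b_1,\dots,b_r\in\mathcal I$, with repetitions allowed, and let $b=b_1+\dots+b_r$. Then
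\[
\E\prod_{t=1}^rW_{b_t}(h)-\E\prod_{t=1}^rW_{b_t}(\xi)
=\prod_{t=1}^r\binom n{b_t}^{-1/2}\sum_{I_1,\dots,I_r}\Big[\E\prod_{t=1}^rh_{I_t}-\E\prod_{t=1}^r\xi_{I_t}\Big],
\]
where $I_t\subset[n]$ and $|I_t|=b_t$. Each fixed bracket tends to zero, by (c) and boundedness.

If some index lies in exactly one $I_t$, the first expectation in the bracket is zero by (a). So is the second, which is its limit. Every other tuple involves at most $b/2$ indices, so there are $O(n^{b/2})$ such tuples. Their brackets tend to zero uniformly, because after relabeling each is one of the finitely many brackets with all $I_t\subset[b]$. The prefactor is $O(n^{-b/2})$, so the whole difference tends to zero.

The $W_a(\xi)$ are independent normalized sums of bounded, centered, i.i.d.\ variables. Their joint moments therefore converge to those of the asserted normal limit. The same is then true of the $W_a(h)$, and the method of moments applies.

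\medskip
\noindent{\it Step 2: truncation.}
For $L>0$, let $f(u)=\max\{-L,\min(u,L)\}$, and put
\[
f_I=f(h_I)-\E f(h_I),\qquad \pi_I=\prod_{i\in I}(1-\E_i),\qquad g_I=\pi_If_I .
\]
The $\E_i$ are commuting orthogonal projections in $L^2$. Thus $\pi_I$ is an orthogonal projection, which annihilates constants and fixes $h_I$. The kernels $g_I$ are symmetric and uniformly bounded, and they satisfy (a).

They also satisfy (c). To see this, let $i\in I$, and obtain $I'$ from $I$ by replacing $i$ with an index outside $I$. Given the observations they share, $f_I$ and $f_{I'}$ are i.i.d., so (c) yields
\[
\|\E_if_I\|_2^2=\E(f_If_{I'})\to0 .
\]
Hence $\|g_I-f_I\|_2\le\sum_{i\in I}\|\E_if_I\|_2\to0$, and $(g_I)\xrightarrow{D}(f(\xi_I)-\E f(\xi_I))$.

By Step 1, the $W_a(g)$ converge jointly to independent centered normal variables with variances $\var f(\xi_{[a]})$. These variances tend to $\E\xi_{[a]}^2$ as $L\to\infty$. Finally, the differences $h_I-g_I$ are orthogonal by (a), so
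\[
\|W_a(h)-W_a(g)\|_2=\|\pi_{[a]}\{h_{[a]}-f(h_{[a]})\}\|_2\le\|h_{[a]}\mathbf 1_{\{|h_{[a]}|>L\}}\|_2 .
\]
By (b), this tends to zero as $L\to\infty$, uniformly along the sequence. Letting first $n,p\to\infty$ and then $L\to\infty$ in the joint characteristic function completes the proof. \qed

\section{Proof of Lemma \ref{L2}}\label{S3}

(i) We use the largest-gap argument, as in \citet{DL}. Let $A_q$ be the sum of $|\E(y_{j_1}\cdots y_{j_q})|$ over $j_1\le\dots\le j_q$ in $B$. For $2\le q\le6$, cut each tuple at a largest gap $s=j_{t+1}-j_t$. The two partial products are bounded in $L^{8/t}$ and $L^{8/(q-t)}$, so their covariance is $O(\delta^{s/4})$ by (\ref{dav}). At most $|B|(s+1)^{q-1}$ tuples have largest gap $s$. Summing over $s\ge0$, we get
\[
A_q\le\sum_{t=1}^{q-1}A_tA_{q-t}+C|B| .
\]
Since $A_1=0$, induction gives $A_q=O(|B|^{q/2})$. Finally, $\E(\sum_{j\in B}y_j)^6\le6!\,A_6$.

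\medskip
(ii) We use Bernstein's blocks, as in \citet{Ros}. Cut $[p]$ into alternating long and short intervals, of lengths $\lceil p^{1/2}\rceil$ and $\lceil p^{1/4}\rceil$, the last interval being possibly incomplete. The short intervals contain $O(p^{3/4})$ indices, so by (i) their contribution to $p^{-1/2}\sum_jy_j$ tends to zero in $L^2$.

Let $Y_1,\dots,Y_r$ be the contributions of the long intervals. Then $r=O(p^{1/2})$, and $\|Y_t\|_6=O(p^{-1/4})$ by (i). Apply (\ref{dav}) to the pairs $Y_t,Y_{t'}$, and also $r-1$ times to the real and imaginary parts of the exponentials below. For real $u$, this gives
\[
\sum_{t\ne t'}|\cov(Y_t,Y_{t'})|+\Big|\E\prod_te^{\mathrm iuY_t}-\prod_t\E e^{\mathrm iuY_t}\Big|\le Cr^2\delta^{2p^{1/4}/3}\to0 .
\]
Thus $\sum_t\var Y_t\to v$, and the $Y_t$ may be replaced by independent variables with the same marginal laws. Since $\sum_t\E Y_t^6=O(1/p)$, Lyapunov's theorem gives the result for $v>0$. For $v=0$ it follows from Chebyshev's inequality. \qed

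\section{Proof of Theorem \ref{T2}}\label{S4}

By Condition 3 and the usual moment bound for i.i.d.\ sums, $\|\bar x_j\|_{4a}=O(n^{-1/2})$. By H\"older's inequality, deleting the sample means therefore changes $V_{\mathbf j}$ by $O(n^{-1/2})$ in $L^1$. What remains is a U-statistic with mean $\Pi_{\mathbf j}^a$. Its variance is at most $a/n$ times that of its kernel \citep{Hoef}, and hence is $O(1/n)$ by Condition 1. These bounds are uniform in $\mathbf j$, and $|Q|=O(p^2)$, so
\[
\E\Big|\sum_{\mathbf j\in Q}(V_{\mathbf j}-\Pi_{\mathbf j}^a)\Big|=O(p^2n^{-1/2}).
\]
On $Q$, inequality (\ref{dav}) gives $\Pi_{\mathbf j}=\sigma_{j_1j_3}\sigma_{j_2j_4}+O(\delta^{|j_1-j_2|/2})$. Outside $Q$, the product $\sigma_{j_1j_3}\sigma_{j_2j_4}$ vanishes unless all four indices lie within $3k$ of each other, and there are $O(p)$ such quadruples. Hence $\sum_{\mathbf j\in Q}\Pi_{\mathbf j}^a=p^2\tau_a^2+O(p)$, and
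\[
\hat\sigma^2(a)=\frac{a!\,p^2}{P^n_a}\{2\tau_a^2+o_P(1)\}.
\]
The theorem now follows from Theorem~\ref{T1} and Slutsky's lemma. \qed

\section{Proof of Proposition \ref{P1}}\label{S5}

(i) The equivalence follows from (\ref{var}), since $0\le\tau_a\le C$. If $a$ is even or all $\sigma_{jj'}\ge0$, then $\tau_a\ge\min_j\sigma_{jj}^a$. If $\bSig-\lambda\mathbf I_p$ is positive semidefinite for some $\lambda>0$, then so is $(\sigma_{jj'}^a)-\lambda^a\mathbf I_p$, because entrywise products of positive semidefinite matrices are positive semidefinite. In that case $\tau_a\ge\lambda^a$.

\medskip
(ii) Let $z_0,z_1,\dots$ be independent standard normal variables, and let $\mathbf u=(1,1,-1,-1)$ and $\mathbf v=(1,-1,1,-1)$. For $p=4q+2$ with $q\ge2$, let $\bx$ consist of the first $p$ entries of
\[
(z_0,\ z_1\mathbf u,\ z_2\mathbf v,\ z_3\mathbf u,\ z_4\mathbf v,\ \dots).
\]
Thus $\bx$ has $q$ full blocks between the two single entries $z_0$ and $z_{q+1}$. It is $3$-dependent with unit variances, so Conditions 1, 2 and $H_{3,0}$ hold.

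Take $a=k=3$. Let $z_{i,s}$ be the copy of $z_s$ in $\bx_i$, and write $z_{I,s}=\prod_{i\in I}z_{i,s}$. Since $a$ is odd, $(x_{I,j})_j$ has the same sign pattern as $\bx$. Consider $\sum_{j'-j>3}x_{I,j}x_{J,j'}$, to which pairs within a block do not contribute. Two nonadjacent blocks contribute zero if one of them is full, because $\sum_lu_l=\sum_lv_l=0$. Two adjacent full blocks contribute zero, because
\[
\sum_{l\le l'}u_lv_{l'}=1-2+1+0=0,\qquad \sum_{l\le l'}v_lu_{l'}=1+0-1+0=0 .
\]
Only three terms survive:
\[
\sum_{j'-j>3}x_{I,j}x_{J,j'}=z_{I,0}z_{J,q+1}-z_{I,0}z_{J,1}+z_{I,q}z_{J,q+1}.
\]
The pairs with $j-j'>3$ give the same expression with $I$ and $J$ interchanged. Hence $\|p\,h_{I,J}\|_2=O(1)$. Set
\[
(\eta_{i,1},\eta_{i,2},\eta_{i,3})=(z_{i,0}z_{i,q+1},\,-z_{i,0}z_{i,1},\,z_{i,q}z_{i,q+1}).
\]
These vectors are i.i.d.\ and centered, with identity covariance matrix and a law that does not depend on $p$. By the orthogonal decomposition (\ref{dec}),
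\[
\U(3)=\frac2{P^n_3}\sum_{r=1}^3\ \sideset{}{^*}\sum_{i_1,i_2,i_3}\eta_{i_1,r}\eta_{i_2,r}\eta_{i_3,r}+O_P(n^{-2}),
\qquad n^3\sigma^2(3)\to72 .
\]
The inner sum equals $S_1^3-3S_1S_2+2S_3$, where $S_l=\sum_{i=1}^n\eta_{i,r}^l$. The central limit theorem and the law of large numbers now give
\[
\frac{\U(3)}{\sigma(3)}\xrightarrow{D}\frac1{\sqrt{18}}\sum_{r=1}^3(G_r^3-3G_r),
\]
with independent standard normal $G_r$. Each $G_r^3-3G_r$ has variance $6$ and fourth moment $3348>3\cdot6^2$. So the limit has a positive fourth cumulant and is not normal. \qed

\medskip
The singularity of $\bSig$ in this example is inessential. Adding independent $\mathcal N(0,p^{-6})$ noise to each coordinate makes $\bSig$ positive definite and preserves the hypotheses. It changes $p\,h_{I,J}$ by $O(1/p)$ in $L^2$, so by (\ref{dec}) the limit is the same.

\section{Proof of Remark \ref{R1}}\label{S6}

Only Step 1 of Section~\ref{S1} used that $k$ is fixed. We replace it as follows.

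The covariance of $x_{I,j_1}x_{J,j_2}$ and $x_{I,j_3}x_{J,j_4}$ equals the joint cumulant of the four factors plus two products of covariances. By (\ref{dav}), these covariances decay geometrically. Cutting at the largest gap $s$ among the four indices shows that the cumulant is $O(\delta^{s/2})$, so the absolute cumulants sum to $O(p)$. Hence, for every $D\subset[p]^2$,
\[
\var\Big(\sum_{(j,j')\in D}x_{I,j}x_{J,j'}\Big)\le C(|D|+p).
\]
In particular, $\|h_{I,J}\|_2=O(1)$, which is all that Step 2 needs.

Fix $N$, and cut $[p]$ into $N$ intervals of nearly equal length. Let $h_I^N$ be the part of $h_I$ coming from those products of two intervals that lie entirely in $\{|j-j'|>k\}$. The omitted terms are centered and number $O(p^2/N)$, so
\[
\|h_I-h_I^N\|_2^2\le C(N^{-1}+p^{-1}),
\]
with $C$ independent of $N$ and $k$.

Now $h_I^N$ is a quadratic form, with coefficients $0$ or $1$, in the $N$ interval sums of $p^{-1/2}x_{I,j}$. These sums are uncorrelated for distinct $I$. Pass to a subsequence along which $(h_I)$ converges in distribution and, for every $N$, the coefficients and the covariances of the interval sums converge. By Lemma~\ref{L2}, each $h_I^N$ is bounded in $L^3$, and $(h_I^N)$ converges to an independent family. Letting $N\to\infty$ in the last display gives (b) and (c) of Lemma~\ref{L1} for $(h_I)$. Step 3 then applies with $\lim\E h_{[a]}^2$ in place of $2\theta_a^2$. \qed

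\begin{thebibliography}{99}\small

\bibitem[Bickel and Levina(2008)]{BL}
Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. {\it Ann. Statist.} {\bf 36}, 199--227.

\bibitem[Bradley(2005)]{Brad}
Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. {\it Probab. Surv.} {\bf 2}, 107--144.

\bibitem[Cai and Jiang(2011)]{CJ}
Cai, T. T. and Jiang, T. (2011). Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. {\it Ann. Statist.} {\bf 39}, 1496--1525.

\bibitem[Chen et~al.(2010)]{CZZ}
Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. {\it J. Amer. Statist. Assoc.} {\bf 105}, 810--819.

\bibitem[Davydov(1968)]{Dav}
Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. {\it Theory Probab. Appl.} {\bf 13}, 691--696.

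\bibitem[de~Jong(1990)]{dJ}
de Jong, P. (1990). A central limit theorem for generalized multilinear forms. {\it J. Multivariate Anal.} {\bf 34}, 275--289.

\bibitem[D\"obler and Peccati(2019)]{DP}
D\"obler, C. and Peccati, G. (2019). Quantitative CLTs for symmetric U-statistics using contractions. {\it Electron. J. Probab.} {\bf 24}, no.~5, 1--43.

\bibitem[Doukhan(1994)]{Douk}
Doukhan, P. (1994). {\it Mixing: Properties and Examples}. Springer, New York.

\bibitem[Doukhan and Louhichi(1999)]{DL}
Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. {\it Stochastic Process. Appl.} {\bf 84}, 313--342.

\bibitem[Hall(1984)]{Hall}
Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it J. Multivariate Anal.} {\bf 14}, 1--16.

\bibitem[He et~al.(2021)]{HXWP}
He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. {\it Ann. Statist.} {\bf 49}, 154--181.

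\bibitem[Hoeffding(1948)]{Hoef}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} {\bf 19}, 293--325.

\bibitem[Janson(1997)]{Janson}
Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Ledoit and Wolf(2002)]{LW}
Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. {\it Ann. Statist.} {\bf 30}, 1081--1102.

\bibitem[Qiu and Chen(2012)]{QC}
Qiu, Y. and Chen, S. X. (2012). Test for bandedness of high-dimensional covariance matrices and bandwidth estimation. {\it Ann. Statist.} {\bf 40}, 1285--1314.

\bibitem[Rosenblatt(1956)]{Ros}
Rosenblatt, M. (1956). A central limit theorem and a strong mixing condition. {\it Proc. Natl. Acad. Sci. USA} {\bf 42}, 43--47.

\bibitem[Shu and Zhu(2026)]{SZ}
Shu, H. and Zhu, T. (2026). Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima. arXiv:2612.46431.

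\bibitem[Wang et~al.(2023)]{WXZ}
Wang, X., Xu, G. and Zheng, S. (2023). Adaptive tests for bandedness of high-dimensional covariance matrices. {\it Statist. Sinica} {\bf 33}, 1673--1696. Statements and numbering are cited from arXiv:2204.11155.

\bibitem[Zhang et~al.(2023)]{ZWS}
Zhang, Y., Wang, R. and Shao, X. (2023). Adaptive testing for high-dimensional data. arXiv:2303.08197.

\end{thebibliography}

\end{document}
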